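# TRAINED FIBRES: WHAT GRADIENT FLOW DISCOVERS IN A COMPACT RECURRENT STATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A few recurrent coordinates suffice to track a large permutation group, yet training often fails to find the tracker.

We analyse this failure for a dense affine recurrence trained on group products with discounted square loss. For every finite group, at every width below the label dimension, we classify all local minima. Each is a sum of exact irreducible representations and at most one decaying fragment of another. Gradient flow converges to such a point almost surely, and the kernel of its exact part determines its asymptotic log loss.

Two sharp width thresholds follow. For $n\ge5$, tracking $S_n$ becomes possible at width $n-1$, but becomes certain only at a width of $\sqrt{n!}\,e^{-O(\sqrt n)}$. On $S_5$, parity-only solutions are attractors at widths four, five and six, where the full task is representable.

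We then compute how often training succeeds. At the smallest width that can represent $A_n$, gradient flow from uniform initialization learns the task with probability tending to $1-F_1(0)\approx0.168$, where $F_1$ is the Tracy–Widom distribution function. At every polynomial width, the probability of failure stays bounded away from zero.

## 1 INTRODUCTION

An expressivity theorem shows that good parameters exist. It leaves open whether training arrives at them. The difference matters most for a compact state, which cannot reserve a coordinate for each label and has to discover a small representation of the task.

*Rotor Recurrences* (Anonymous, 2027) makes this gap concrete. It proves that the best asymptotic log loss available from compact-group transitions is $\log|J|$, for a normal subgroup $J$ called the hidden fibre. For three- and four-dimensional rotors on $S_5$, this gives a parity-only floor of $\log60$. Its experiments then find parity plateaus in larger transition families that can represent $S_5$. They also find that $A_5$ is learned while the solvable group $S_4$ is not. The paper leaves open what the trained state contains and why training stops there.

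We answer these questions for a dense recurrence in which the embedding, transitions and writes are all trained. The hidden fibre becomes a random subgroup determined by the initialization, and we study its distribution (Table 1).

Table 1: Three questions about a trained compact state.

| property | question | result |
|---|---|---|
| mechanism | where can training stop? | exact representations plus at most one fragment (Theorem 1) |
| reliability | which widths guarantee success? | a sharp threshold for every finite group (Theorem 2, Corollary 1) |
| frequency | how often does a compact model succeed? | a Tracy–Widom law (Theorem 3) |

The three results share one mechanism: irreducible representations compete for the coordinates of the state. A representation too large to fit can still occupy all of them. It then predicts the first few positions well enough to keep out a smaller representation that would have been exact. Which one gets ahead is decided by fluctuations at the spectral edge of the initial embedding.

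## 2 COMPACT RECURRENT STATE

### 2.1 Task and recurrence

Let $H$ be a finite group, let $x_1,x_2,\ldots$ be i.i.d. uniform on $H$, and put $h_t=x_t\cdots x_1$. Let $\mathcal V\subset\mathbb R^H$ be the space of vectors with zero sum. It has dimension $N=|H|-1$ and carries the left regular representation $\rho$. We encode group elements by centred one-hot vectors
$$y(h)=\sqrt{|H|}\,\big(e_h-\mathbf 1/|H|\big),$$
so that $y(xh)=\rho_xy(h)$ and $\mathbb E\,yy^\top=I_{\mathcal V}$.

Fix a discount $\gamma\in(0,1)$, put $\beta=1-\gamma$, and take a width $1\le d<N$. The state $s_t\in\mathbb R^d$ follows
$$s_1=\beta^{-1/2}A\,y(x_1),\qquad s_t=T_{x_t}s_{t-1}+\gamma^{-1/2}U\,y(x_t).\tag{1}$$
The embedding $A$, the write $U$ and the transitions $T_x$ are dense matrices. The transitions can rotate, reflect and decay.

### 2.2 Loss and training

With a linear readout $W$, the loss is
$$\beta\sum_{t\ge1}\gamma^{t-1}\,\mathbb E\|y(h_t)-Ws_t\|^2 .$$
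If the discounted state covariance is finite and nonsingular, a change of basis makes it the identity. In that basis the parameters
$$\theta=[\,A,\ (K_x)_{x\in H},\ U\,],\qquad K_x=\sqrt{\gamma/|H|}\;T_x,$$
lie on the Stiefel manifold $\Theta=\{\theta\theta^\top=I_d\}$. Conversely, every $\theta\in\Theta$ with $\operatorname{rank}A=d$ has identity state covariance. Its least-squares readout is $X^\top$, where
$$X=\beta\sum_{t\ge1}\gamma^{t-1}\,\mathbb E\big[s_t\,y(h_t)^\top\big],$$
and its loss is
$$\mathcal L(\theta)=N-\Phi(\theta),\qquad\Phi(\theta)=\|X\|_F^2 .$$
This formula defines an analytic function on all of $\Theta$. *Training* means gradient flow of $\mathcal L$ on $\Theta$, in the Euclidean metric, from a uniformly random point.

## 3 WHAT TRAINING DISCOVERS

### 3.1 Exact parts and fragments

Write $\tau(Y)=\mathbb E_x\,\rho_xY\rho_x^\top$ and $B_x=\sqrt{\gamma/|H|}\,\rho_x$. For a contraction $Z:\mathcal V\to\mathbb R^d$, put
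$$\theta(Z)=\big[\,Z\,(I-\gamma\tau(Z^\top Z))^{1/2},\ (ZB_xZ^\top)_x,\ 0\,\big].$$
This model has no writes, and its transitions $T_x=Z\rho_xZ^\top$ are compressions of the regular representation.

**Theorem 1 (All local minima).** *The local minima of $\mathcal L$ are exactly the points $\theta(Z)$ for which the rows of $Z$ form an orthonormal basis of $\mathcal E\oplus\mathcal F$, where:*

- *the exact part $\mathcal E\subset\mathcal V$ is an invariant subspace, possibly zero;*
- *the fragment $\mathcal F$ is zero, or a proper subspace of one irreducible invariant subspace $\mathcal W\perp\mathcal E$.*

*With $r=\dim\mathcal F$ and $\lambda=r/\dim\mathcal W$ (zero if $r=0$), the loss is*
$$\mathcal L=N-\dim\mathcal E-\frac{\beta r}{1-\gamma\lambda}.$$

The proof rests on an identity that writes $\Phi$ as a strictly convex function of the spectrum of $\tau(Z^\top Z)$. Convexity rewards concentrating the state on few representations, so two fragments cannot coexist. A single fragment is stable, because a small amount of any new representation is worth less than the part of the fragment it would replace.

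### 3.2 The trained fibre and two sharp thresholds

Let $J\trianglelefteq H$ be the kernel of $\rho$ on $\mathcal E$. This is the hidden fibre of the transitions on $\mathcal E$. When $\mathcal E=0$ we have $J=H$.

**Theorem 2 (The trained fibre).** *Almost surely, training converges to a local minimum. For the limiting model, almost surely,*
$$\inf_q\ \lim_{L\to\infty}\frac1L\sum_{t=1}^L\mathbb E\big[-\log q_{h_t}(s_t)\big]=\log|J|,$$
*where $q$ ranges over fixed continuous strictly positive decoders. When $J=1$, a linear classifier on the exact part recovers $h_t$ on every word of every length.*

Let $d_{\min}(H)$ be the least degree of a faithful real representation. For $1\ne J\trianglelefteq H$, let $m_J$ be the largest degree of a real irreducible representation on which $J$ acts nontrivially. Put
$$d_*(H)=\max_{1\ne J\trianglelefteq H}\big(|H:J|+m_J\big)-1 .$$

**Corollary 1 (Possible and certain learning).** *Training reaches $J=1$ with positive probability if and only if $d\ge d_{\min}(H)$. It does so with probability one if and only if $d\ge d_*(H)$.*

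Possibility depends on the smallest faithful representation, whereas certainty depends on the largest irreducible ones (Table 2). The squared degrees of $S_n$ sum to $n!$ and there are $e^{O(\sqrt n)}$ of them, which gives the last column.

Table 2: The two thresholds.

| group | $A_4$ | $A_5$ | $S_5$ | $S_4$ | $S_n$, $n\ge5$ |
|---|---|---|---|---|---|
| $d_{\min}$ | 3 | 3 | 4 | 3 | $n-1$ |
| $d_*$ | 5 | 5 | 7 | 8 | $1+\text{largest degree}=\sqrt{n!}\,e^{-O(\sqrt n)}$ |

### 3.3 The probability of success

Corollary 1 would be compatible with traps that are almost never reached. The next theorem shows that they are reached with constant probability.

Let $F_1$ be the Tracy–Widom distribution function for real symmetric matrices, so that $F_1(0)\approx0.832$. Let $\mathfrak p(j)$ be the total number of partitions of the integers $1,\ldots,j$. Let $c_0=\Pr(\mathcal N(0,1)<\sqrt2)\approx0.921$.

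**Theorem 3 (Tracy–Widom law for state tracking).** *Fix $\gamma\in(0,1)$ and $j\ge1$, and let $n\to\infty$.*

*(a) For $H=A_n$ and $n-1\le d=o(n^{3/2})$,*
$$\Pr(J=1)\ \longrightarrow\ 1-F_1(0).$$

*(b) For $H=A_n$ and $n-1\le d=o(n^{j+1})$,*
$$\liminf\Pr(J=H)\ \ge\ F_1(0)^{\mathfrak p(j)}.$$

*(c) For $H=S_n$ and $n\le d=o(n^{3/2})$,*
$$\liminf\Pr(J=1)\ \ge\ c_0\big(1-F_1(0)^2\big).$$
*For $H=S_n$ and $n-1\le d=o(n^{j+1})$,*
$$\liminf\Pr(J=H)\ \ge\ c_0\,F_1(0)^{2\mathfrak p(j)}.$$

For large $n$, a model of width $n$ therefore learns $S_n$ in more than 28% of runs. In more than 63% of runs it ends at chance on long words.

The distribution $F_1$ arises as follows. The part of the initial embedding that belongs to a representation of degree $m$ is essentially a Gaussian $dm\times m$ matrix $G$. Its growth rate under training is proportional to
$$\|G\|^2/m\ \approx\ (\sqrt d+1)^2+\sqrt d\,m^{-2/3}\chi,\qquad\chi\sim F_1 .$$
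The leading term does not depend on $m$, and small representations fluctuate most. The standard representation of $A_n$ is therefore ahead of all others, asymptotically, exactly when its own $\chi$ is positive. Appendix C proves that this polynomially small lead decides the outcome of the full nonlinear flow.

## 4 RELATION TO REPORTED EXPERIMENTS

The models of Anonymous (2027) have many rotor heads and are trained with cross-entropy, so our theorems do not apply to them directly. Three of their observations nevertheless have exact counterparts here.

*Parity plateaus without an expressivity obstruction.* On $S_5$ at widths four to six, take $\mathcal E$ to be the sign representation and fill the remaining coordinates with a fragment of the six-dimensional representation. Models of this type have $J=A_5$ and asymptotic log loss $\log60$, and training reaches them with positive probability.

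*$S_4$ can be harder than $A_5$.* The quotient $S_3$ can occupy five coordinates and a fragment two more, so $S_4$ has failing minima up to width seven. The simple group $A_5$ has none from width five onwards.

*Writes are not needed.* They vanish at every local minimum, whether it succeeds or fails.

## 5 RELATED WORK

**Expressivity and observed training failures.** Shakerinava et al. (2026) and Siems et al. (2026) characterize group tracking in restricted recurrences, and both report representable tasks that are not learned. Shikder et al. (2026) decompose memories that track a group into irreducible blocks. Zhang & Li (2026) document quotient and coset stages in trained models. We take the hidden fibre and its log-loss interpretation from Anonymous (2027).

**Learning group composition.** Marchetti et al. (2026) show that two-layer networks acquire representations one at a time in a vanishing-initialization limit, and they construct recurrent solutions. He et al. (2026) prove, for products of two elements, that each neuron of a quadratic network converges to one representation. For abelian groups they show that the initially dominant representation wins, which is the closest precedent for our race. Jia (2026) uses discounted prefix losses for Lie-group recurrences, and proves first-order symmetry breaking and teacher-forced local convergence.

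**Linear models and model reduction.** Principal component analysis has no spurious minima at any width (Baldi & Hornik, 1989). Hardt et al. (2018) prove convergence of gradient descent for a class of time-invariant systems. That stationary reduced models are projections of the target is classical in $H_2$ model reduction (Hyland & Bernstein, 1985; Benner & Breiten, 2012), and Step 2 of Lemma 2 is an instance of this principle. Compressions of irreducible representations appear as approximate representations in Moore & Russell (2015).

**Point of departure.** We treat a recurrence far narrower than its label space, where spurious minima exist. To our knowledge, their classification, the threshold $d_*$ and the limiting success probability are new.

## 6 LIMITATIONS

**Model.** The results concern population gradient flow for one dense layer. They assume whitened state, a least-squares readout, uniform full-group inputs and geometric position weights. Cross-entropy training, stochastic gradients and block-diagonal heads are not covered.

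**Theory.** The success probability is determined exactly only in Theorem 3(a). Parts (b) and (c) are bounds, and none of the three gives a value at $n=5$. We give no rate of convergence and report no experiments.

## 7 CONCLUSION

A trained compact state in this model consists of exact representations and at most one fragment. The exact part fixes the hidden fibre and the asymptotic log loss. Between the width that makes tracking possible and the width that makes it certain, the initialization decides the outcome. For large alternating groups at minimal width, about one run in six succeeds.

---

**Guide to the proofs.**

| claim | location |
|---|---|
| Local minima and their log loss (Theorem 1) | Appendix A |
| Almost-sure convergence and thresholds (Theorem 2, Corollary 1) | Appendix B |
| Success probability (Theorem 3) | Appendix C |

We work with $\Phi$, so minima of the loss appear as maxima. The orthogonal projection onto a subspace $\mathcal S$ is written $\Pi_{\mathcal S}$. Two invariant subspaces whose projections are close are isomorphic representations, because projecting one onto the other is equivariant and invertible.

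## A THE LANDSCAPE

### A.1 A spectral formula for the loss

Put $\mathcal M(Y)=\sum_xK_xYB_x^\top$. Since $\sum_xK_xK_x^\top\preceq I$, we have $\|\mathcal MY\|_F\le\sqrt\gamma\,\|Y\|_F$. Hence $R=(I-\mathcal M)^{-1}$ exists on all of $\Theta$.

For $t\ge2$ the product $h_t$ is independent of $x_t$, so the write is uncorrelated with the label. Equation (1) therefore gives
$$X=\sqrt\beta\,A+\mathcal MX=\theta C^\top,\qquad C=\big[\sqrt\beta\,I,\ (B_xX^\top)_x,\ 0\big].\tag{2}$$
Differentiating (2) shows that the Euclidean gradient of $\Phi$ is $2QC$, where $Q=R^*X$. We normalize the training flow as $\dot\theta=(2\beta)^{-1}\operatorname{grad}\Phi$, that is,
$$\dot\theta=\beta^{-1}QC-\Lambda\theta,\qquad\Lambda=\beta^{-1}\operatorname{sym}(QX^\top).\tag{3}$$

To each $\theta$ we associate
$$\Gamma=CC^\top=\beta I+\gamma\tau(X^\top X),\qquad Z=X\Gamma^{-1/2},\qquad\alpha=\tau(Z^\top Z).$$
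Let $f(a)=\beta a/(1-\gamma a)$. On $[0,1]$ it satisfies $f(a)\le a$, $f'>0$ and $f''\ge2\beta\gamma$.

**Lemma 1 (Spectral formula).** *For every $\theta\in\Theta$, the matrix $Z$ is a contraction and*
$$\Phi(\theta)=\operatorname{tr}f(\alpha),\qquad\|\theta-\theta(Z)\|_F^2=d-\operatorname{tr}\alpha .$$
*Conversely, if $ZZ^\top=I$, then $\theta(Z)\in\Theta$ and its associated matrix is $Z$.*

*Proof.* The matrix $\Gamma^{-1/2}C$ has orthonormal rows and $Z=\theta(\Gamma^{-1/2}C)^\top$, so $Z$ is a contraction.

Since $\Gamma$ commutes with $\rho$, its definition reads $\Gamma=\beta I+\gamma\Gamma^{1/2}\alpha\Gamma^{1/2}$. Hence $\Gamma=\beta(I-\gamma\alpha)^{-1}$, and
$$\Phi=\operatorname{tr}(\Gamma Z^\top Z)=\operatorname{tr}(\Gamma\alpha)=\operatorname{tr}f(\alpha).$$
Projecting the rows of $\theta$ onto the row space of $C$ gives $Z\Gamma^{-1/2}C=\theta(Z)$. This matrix has squared norm $\operatorname{tr}\alpha$, which proves the second identity.

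For the converse, put $\alpha=\tau(Z^\top Z)$ and $\Gamma=\beta(I-\gamma\alpha)^{-1}$. Then
$$\theta(Z)\theta(Z)^\top=Z(I-\gamma\alpha)Z^\top+\gamma Z\alpha Z^\top=I .$$
Substitution shows that $X=Z\Gamma^{1/2}$ solves (2), and that $\beta I+\gamma\tau(X^\top X)=\Gamma$. □

### A.2 Second-order critical points

**Lemma 2.** *Let $\theta$ be a critical point of $\Phi$ with negative semidefinite Hessian. Then $\theta=\theta(Z)$ with $ZZ^\top=I$, and*
$$Z^\top Z=\Pi_{\mathcal E}+\pi,\qquad\tau(\pi)=\lambda\Pi_{\mathcal W}.\tag{4}$$
*Here $\mathcal E\perp\mathcal W$ are invariant, $\pi$ is a projection inside $\mathcal W$, and either $\mathcal W=0$ or $0<\lambda<1$.*

*Proof.*

1. **$\Lambda$ is invertible.** Suppose $v^\top\Lambda=0$ for a unit vector $v$. The first block of $QC=\beta\Lambda\theta$ gives $v^\top Q=0$. Since $C$ has rank $N>d$, there is a unit vector $\xi$ with $\theta\xi=0$ and $C\xi\ne0$. Consider the curve
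$$\theta_\epsilon=\theta+v\big(\sin\epsilon\;\xi^\top+(\cos\epsilon-1)\,v^\top\theta\big)\in\Theta .$$
By (2), $X_\epsilon-X=R\big[(\theta_\epsilon-\theta)C_\epsilon^\top\big]=R[v\,a_\epsilon^\top]$, with $a_\epsilon=\epsilon C\xi+O(\epsilon^2)$. This increment is orthogonal to $X$, because $v^\top Q=0$. Thus $\Phi(\theta_\epsilon)-\Phi(\theta)=\|X_\epsilon-X\|_F^2$ has positive second derivative, a contradiction.

2. **The model is a compression.** Now $\theta=(\beta\Lambda)^{-1}QC$ has its rows in the row space of $C$. By Lemma 1 and its proof, $\theta=\theta(Z)$ and $\operatorname{tr}\alpha=d$. Hence $\Pi=Z^\top Z$ is a projection of rank $d$.

3. **Its range is a top eigenspace.** The map $\alpha\mapsto\operatorname{tr}f(\alpha)$ is convex. Every rank-$d$ projection $\Pi'$ therefore satisfies
$$\operatorname{tr}f(\tau\Pi')\ \ge\ \Phi(\theta)+\langle f'(\alpha),\Pi'-\Pi\rangle .$$
By Lemma 1, the linear function on the right has zero gradient and negative semidefinite Hessian at $\Pi$ on the Grassmannian. Rotate a unit vector $e\in\operatorname{ran}\Pi$ towards a unit vector $e'\in\ker\Pi$. This gives $e'^\top f'(\alpha)e=0$ and $e'^\top f'(\alpha)e'\le e^\top f'(\alpha)e$. Since $f'$ is strictly increasing, $\operatorname{ran}\Pi$ is spanned by eigenvectors for the $d$ largest eigenvalues of $\alpha$.

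4. **At most one eigenspace is split.** By Step 3, every eigenspace of $\alpha$, with at most one exception $\mathcal W$, lies in $\operatorname{ran}\Pi$ or in $\ker\Pi$. All eigenspaces are invariant. Thus $\alpha=\tau\Pi$ equals $1$ on those of the first kind and $0$ on those of the second. On $\mathcal W$ it equals $\operatorname{rank}(\Pi|_{\mathcal W})/\dim\mathcal W$. This is (4). □

### A.3 Proof of Theorem 1

Fix a point $\theta_0$ of the form (4), with value $\Phi_0$. If $\mathcal W=0$, then $\Phi_0=d$, which is the global maximum because $f(a)\le a$. Assume from now on that $\mathcal W\ne0$.

Near $\theta_0$, the eigenvalues $\alpha_i$ form clusters near $1$, $\lambda$ and $0$. Let $\bar\alpha$ be the mean of the middle cluster. Define the nonnegative defects
$$D_0=d-\operatorname{tr}\alpha,\qquad D_1=\sum_{\text{top}}(1-\alpha_i),\qquad D_2=\sum_{\text{bottom}}\alpha_i,$$
and put $D=D_0+D_1+D_2$. Then $(\bar\alpha-\lambda)\dim\mathcal W=D_1-D_2-D_0$. Taylor expansion gives
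$$\Phi-\Phi_0=-f'(1)D_1+f'(0)D_2+f'(\lambda)(D_1-D_2-D_0)+O(D^2)+O\Big(\sum_{\text{middle}}(\alpha_i-\bar\alpha)^2\Big).$$
Since $0<f'(0)<f'(\lambda)<f'(1)$, there is $\kappa>0$ such that, near $\theta_0$,
$$\Phi\ \le\ \Phi_0-\kappa D+O\Big(\sum_{\text{middle}}(\alpha_i-\bar\alpha)^2\Big).\tag{5}$$

1. **Irreducible $\mathcal W$ gives a local maximum.** A symmetric operator that commutes with an irreducible representation is scalar. Hence every nonzero proper subspace of $\mathcal W$ satisfies (4). Near $\theta_0$, the middle spectral subspace is isomorphic to $\mathcal W$, so the middle cluster consists of a single eigenvalue. Inequality (5) then gives $\Phi\le\Phi_0$.

2. **Reducible $\mathcal W$ does not.** Replace $\pi$ by any projection $\pi'$ of the same rank inside $\mathcal W$. The eigenvalues of $\tau\pi'$ on $\mathcal W$ have mean $\lambda$, so strong convexity gives
$$\Phi\ \ge\ \Phi_0+\beta\gamma\,\|\tau\pi'-\lambda\Pi_{\mathcal W}\|_F^2 .\tag{6}$$
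The last term is analytic on a connected Grassmannian. It is positive whenever the range of $\pi'$ contains, or is contained in, a nonzero proper invariant subspace of $\mathcal W$. It is therefore positive at points arbitrarily close to $\pi$.

Together with Lemma 2, these two steps classify the local maxima. Their value is $\dim\mathcal E+f(\lambda)\dim\mathcal W$, which gives the stated loss. □

### A.4 The log loss of a local minimum

**Lemma 3.** *At a local minimum, the infimum in Theorem 2 equals $\log|J'|$, where $J'$ is the stabilizer of $\Pi_{\mathcal E}y(1)$. If $J'=1$, a linear classifier on the exact part is correct on every word.*

*Proof.* Identify the state space with $\mathcal E\oplus\mathcal F$ through $Z$. The first component of $s_t$ is $\Pi_{\mathcal E}y(h_t)$. The second evolves by $v\mapsto\pi\rho_xv$, and $\mathbb E_x\|\pi\rho_xv\|^2=\lambda\|v\|^2$. It is therefore bounded and tends to zero in mean square.

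The expected loss of a fixed decoder thus converges to $\mathbb E_h[-\log q_h(\Pi_{\mathcal E}y(h),0)]$, with $h$ uniform. The vector $\Pi_{\mathcal E}y(h)$ takes finitely many values and determines exactly the coset $hJ'$. The infimum is the conditional entropy $\log|J'|$.

If $J'=1$, these vectors are distinct and have equal norm. The score $\langle\Pi_{\mathcal E}y(h),s_t\rangle$ is then uniquely maximal at $h=h_t$. □

## B ALMOST-SURE CONVERGENCE

From here on, $t$ denotes training time. We use three standard facts about an analytic function on a compact analytic manifold (Łojasiewicz, 1984; Absil & Kurdyka, 2006):

- every gradient trajectory converges to a critical point;
- there are finitely many critical values;
- every local maximum is Lyapunov stable under gradient ascent.

Avoiding strict saddles is not enough here, because the points (4) with reducible $\mathcal W$ can have negative semidefinite Hessian.

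**Lemma 4 (Saddles are avoided).** *Let $\theta_0$ be a critical point that is not a local maximum of $\Phi$. It has a neighbourhood in which the points whose forward trajectories never leave form a null set.*

*Proof.* If the Hessian has a positive eigenvalue, this is the centre-stable manifold theorem (Shub, 1987, Theorem III.7). Otherwise $\theta_0$ has the form (4) with $\mathcal W$ reducible. The splitting lemma gives analytic coordinates $(z,c)$, centred at $\theta_0$, in which
$$\Phi=\Phi_0-\|z\|^2+\phi(c),\qquad\phi(c)=O(\|c\|^3),\qquad\phi\not\equiv0 .$$

1. **A map into $\{\Phi\ge\Phi_0\}$.** For $\theta$ near $\theta_0$, let $\mathcal E'$ and $\mathcal W'$ be the top and middle spectral subspaces of $\alpha$. Put $Y=\Pi_{\mathcal W'}Z^\top Z\,\Pi_{\mathcal W'}$, and let $\pi'$ be its spectral projection for the eigenvalues near $1$. Let $Z^\sharp$ be the polar factor of $Z(\Pi_{\mathcal E'}+\pi')$, and set $\theta^\sharp=\theta(Z^\sharp)$. The map $\theta\mapsto\theta^\sharp$ is smooth and fixes $\theta_0$. Its values satisfy (6), with $\mathcal W'$ in place of $\mathcal W$.

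   The matrix $Z^\top Z$ is within $D_0$ of a projection. Also,
$$\|(I-Z^\top Z)\Pi_{\mathcal E'}\|_F^2\le D_1,\qquad\|Z(I-\Pi_{\mathcal E'}-\Pi_{\mathcal W'})\|_F^2=D_2 .$$
Hence $Z-Z^\sharp=O(\sqrt D)$, and Lemma 1 gives $\theta-\theta^\sharp=O(\sqrt D)$.

2. **$\phi$ is nonnegative.** Take a smooth curve $\theta_\epsilon$ through $\theta_0$. The Hessian is negative semidefinite, so $\Phi(\theta^\sharp_\epsilon)\le\Phi_0+o(\epsilon^2)$. By (6), $\tau\pi'=\lambda\Pi_{\mathcal W'}+o(\epsilon)$.

   The function $\operatorname{tr}(Y-Y^2)$ is smooth, nonnegative and zero at $\epsilon=0$. Thus $Y-\pi'=O(\epsilon^2)$. The middle block of $\alpha$ is $\tau Y$, so its eigenvalues are $\lambda+o(\epsilon)$.

   Suppose now that the curve is tangent to $\{z=0\}$. Then $\Phi(\theta_\epsilon)=\Phi_0+o(\epsilon^2)$, and (5) forces $D=o(\epsilon^2)$. By Step 1, the derivative of $\theta\mapsto\theta^\sharp$ fixes this direction. By the inverse function theorem, every small $c$ is the $c$-coordinate of a point where $\Phi\ge\Phi_0$. Hence $\phi\ge0$.

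3. **Trapped trajectories converge exponentially.** Let $\eta$ bound $\|\nabla^2\phi\|$ on a ball of twice the radius of the neighbourhood. It tends to zero as the neighbourhood shrinks. Evaluating $\phi\ge0$ at $c-\nabla\phi(c)/\eta$ gives $\|\nabla\phi\|^2\le2\eta\phi$.

   A trapped trajectory converges to a critical point of value $\Phi_0$, so $\phi(c)\le\|z\|^2$ along it. Thus $\|\nabla\phi\|\le\sqrt{2\eta}\,\|z\|$. For small $\eta$, the coordinate $z$ therefore decays at a rate $\kappa'>0$ independent of the neighbourhood, and the speed is $O(\|z\|)$. At time $t$ the trajectory is within $O(e^{-\kappa't})$ of its limit, which lies in $\{z=0,\ \phi=0\}$.

4. **They have measure zero.** Add a linear function of $z$ to $c$ so that the linearized flow becomes $\dot z=-Bz$, $\dot c=0$, with $B\succ0$. The nonlinear remainder has arbitrarily small Lipschitz constant. Two trapped trajectories with the same initial $z$ then satisfy, for all $t$,
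$$\|\Delta z(t)\|\le\|\Delta c(t)\|,\qquad\|\Delta c(t)\|\ge e^{-\eta't}\|\Delta c(0)\|,$$
with $\eta'$ as small as we wish.

   The zero set of $\phi$ is covered by countably many compact pieces of smooth hypersurfaces. Consider the trajectories that start in one slice $\{z=z_0\}$ and converge to one piece. At time $t$, their $c$-coordinates lie in a set of measure $O(e^{-\kappa't})$. Their initial points therefore have outer measure $O(e^{(\eta'\dim c-\kappa')t})$, which tends to zero. Fubini's theorem completes the proof. □

*Proof of Theorem 2.* Countably many neighbourhoods from Lemma 4 cover the critical points that are not local maxima. The flow maps are diffeomorphisms, so almost every trajectory converges to a local maximum. By Lemma 3, it remains to show that $J'=J$ almost surely. Clearly $J\subseteq J'$.

Let $O$ be an orthogonal map commuting with $\rho$. The substitution $A\mapsto AO$ preserves the flow and the initial law, and it sends $\mathcal E$ to $O^\top\mathcal E$. We may therefore take $J'$ to be the stabilizer of $\Pi_{\mathcal E}Oy(1)$, with $O$ Haar distributed and independent of $\mathcal E$.

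Each isotypic component of $\mathcal V$ is a matrix algebra over $\mathbb R$, $\mathbb C$ or $\mathbb H$. In it, $y(1)$ is a nonzero multiple of the identity and $O$ is right multiplication by a Haar unitary. Hence the projection of $Oy(1)$ onto any irreducible subspace is uniform on a sphere. An element $h\notin J$ acts nontrivially on some irreducible subspace of $\mathcal E$, so it almost surely moves that projection. □

*Proof of Corollary 1.* At a local minimum, the eigenvalues of $\alpha$ lie in $[0,1-1/N]\cup\{1\}$. Nearby local minima therefore have isomorphic exact parts. By Lyapunov stability and Theorem 2, a subgroup $J$ occurs with positive probability exactly when it occurs at some local minimum.

List the summands of an orthogonal irreducible decomposition of $\mathcal V$ in any order, and keep the first $d$ dimensions. By Theorem 1 this gives a local minimum. A faithful representation of least degree has no trivial or repeated summand, so it embeds in $\mathcal V$ and can be listed first. Since a faithful exact part has dimension at least $d_{\min}$, this proves the first claim.

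Suppose a local minimum has kernel $J\ne1$. Then $\mathcal E$ lies in the $J$-fixed subspace, which has dimension $|H:J|-1$. The fragment either lies there too or has dimension below $m_J$. Thus $d\le|H:J|+m_J-2$.

Conversely, list the $J$-fixed summands first, followed by a summand of degree $m_J$ on which $J$ acts nontrivially. At every width $d\le|H:J|+m_J-2$, this gives a local minimum whose kernel contains $J$. □

## C THE PROBABILITY OF SUCCESS

Here $H$ is $A_n$ or $S_n$, and $n-1\le d\le n^{O(1)}$. The notation $\tilde O(\cdot)$ hides fixed powers of $n$, all of which are $N^{o(1)}$. Constants in $O(\cdot)$ do not depend on $n$. Matrix norms are operator norms. Derivatives of eigenvalues and singular values are one-sided where necessary.

The proof has three stages. The initialization selects a leading representation. The leader pulls away while all representations are still small. It then takes over the state.

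### C.1 The flow in Fourier coordinates

The complexification of $\mathcal V$ contains $m=m_\sigma$ copies of each nontrivial irreducible $\sigma$ of degree $m$. Every irreducible of $S_n$ is real. Every irreducible of $A_n$ occurs once in the restriction of a real representation, so it is either real or inequivalent to its conjugate. We choose real bases in the first case and conjugate bases in the second.

The embedding splits into blocks $A_\sigma\in\mathbb C^{dm\times m}$, with one column for each copy of $\sigma$. On each column, $\mathcal M$ acts by
$$M_\sigma=\sqrt{\gamma/|H|}\ \sum_xK_x\otimes\overline{\sigma(x)} .$$
Put $R_\sigma=(I-M_\sigma)^{-1}$ and $P_\sigma=A_\sigma A_\sigma^*/m$. Matrices of size $d\times d$ act on the first factor of $\mathbb C^d\otimes\mathbb C^m$, and $\operatorname{tr}_2$ is the partial trace over the second. By Schur orthogonality, (3) gives
$$\begin{aligned}\dot A_\sigma&=(R_\sigma^*R_\sigma-\Lambda)A_\sigma,\\ \dot M_\sigma&=\gamma R_\sigma^*R_\sigma P_\sigma R_\sigma^*-\Lambda M_\sigma,\\ \Lambda&=\operatorname{sym}\sum_\sigma m_\sigma\operatorname{tr}_2\big(R_\sigma^*R_\sigma P_\sigma R_\sigma^*\big).\end{aligned}\tag{7}$$
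Let $V=AA^\top=\sum_\sigma m_\sigma\operatorname{tr}_2P_\sigma$, so that $V\preceq I$. Since $\|R_\sigma\|\le(1-\sqrt\gamma)^{-1}$, equations (7) imply
$$\Lambda=V+O(\varepsilon),\qquad\dot V=2V-2V^2+O(\varepsilon),\tag{8}$$
where
$$\varepsilon=\sum_\sigma\|M_\sigma\|\,m_\sigma\operatorname{tr}P_\sigma\ \le\ d\max_\sigma\|M_\sigma\| .$$

### C.2 The initial lead

We use three published facts.

- **Degrees** (Rasala, 1977). Say that an irreducible has *level* $j$ if its partition, or the transposed partition, has first row $n-j$. For fixed $j\ge1$ and large $n$, the group $A_n$ has $\mathfrak p(j)-\mathfrak p(j-1)$ irreducibles of level $j$, where $\mathfrak p(0)=0$. The group $S_n$ has twice as many. They are real, and each has degree asymptotic to a constant times $n^j$. All irreducibles of level above $j$ have degree $\Omega(n^{j+1})$.
- **The spectral edge** (Ramírez, Rider & Virág, 2011, Theorem 1.4). Let $G$ be a real standard Gaussian $dm\times m$ matrix, with $d,m\to\infty$. Write the two largest eigenvalues of $G^\top G/m$ as $(\sqrt d+1)^2+\sqrt d\,m^{-2/3}\chi_i$. Then $(\chi_1,\chi_2)$ converges in law. In the limit, $\chi_1\sim F_1$ and $\chi_1>\chi_2$ almost surely.
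- **Gaussian tails** (Aubrun & Szarek, 2017, Chapter 6). A real or complex standard Gaussian $a\times a'$ matrix has norm at most $\sqrt a+\sqrt{a'}+u$, except with probability $e^{-u^2/2}$. In the real case with $a\ge a'$, its least singular value is at least $\sqrt a-\sqrt{a'}-u$, with the same exceptional probability.

Write $\theta(0)=(GG^\top)^{-1/2}G$, where $G$ is standard Gaussian with $d$ rows and $(d+2)N+d$ columns. The Fourier blocks $G_\sigma$ of its first $N$ columns are standard Gaussian $dm\times m$ matrices. They are independent apart from conjugate pairs. Put
$$\bar P_\sigma=G_\sigma G_\sigma^*/(mN).$$
The following statements hold with probability tending to one.

**(I1)** We have $A_\sigma(0)=g_0G_\sigma/\sqrt N$ with $g_0=(d+2)^{-1/2}\big(I+\tilde O(N^{-1/2})\big)$. Moreover,
$$\sum_\sigma m_\sigma\operatorname{tr}_2\bar P_\sigma=I+\tilde O(N^{-1/2}),\qquad\max_\sigma\|M_\sigma(0)\|=\tilde O(N^{-1/2}).$$

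**(I2)** If $m_\sigma\ge N^{1/4}$, every left singular vector $o$ of $G_\sigma$ satisfies $\operatorname{tr}_2(oo^*)=\big(I+\tilde O(N^{-1/8})\big)/d$.

**(I3)** Let $\sigma$ have a fixed level $j\ge1$, and view the top left singular vector of $G_\sigma$ as a $d\times m$ matrix. Its squared operator norm is at most $10/\min(d,m)$. Its condition number tends to one if $m/d\to\infty$.

Statement (I1) follows from the tail bound. Here $M_\sigma(0)$ is $\sqrt{\gamma/m}\,(GG^\top)^{-1/2}$ times a standard Gaussian $dm\times dm$ matrix, and there are only $e^{O(\sqrt n)}$ irreducibles. For the other two, each singular vector is distributed as a normalized Gaussian vector. Entrywise concentration gives (I2) with failure probability $e^{-n^2}$ for each of at most $N$ vectors. The tail bound with $u=\sqrt{\min(d,m)}$ gives (I3).

Say that an irreducible $\sigma_*$ of fixed level *leads*, with exponent $b$, if:

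- its degree is at most $n^b$;
- the top eigenvalue $\mu$ of $\bar P_{\sigma_*}$ lies in $[d/N,\,2d/N]$;
- every other eigenvalue of every $\bar P_\sigma$, including $\bar P_{\sigma_*}$, is at most $(1-n^{-b})\mu$.

**Lemma 5 (The lead).** *For each $j\ge1$ there is $b$ such that the probability that an irreducible of level $j$ leads has limit inferior at least*
$$F_1(0)^{\mathfrak p(j-1)}-F_1(0)^{\mathfrak p(j)}\quad\text{for }A_n,\qquad c_0\big(F_1(0)^{2\mathfrak p(j-1)}-F_1(0)^{2\mathfrak p(j)}\big)\quad\text{for }S_n.$$

*Proof.* Call $\|G_\sigma\|^2/m-(\sqrt d+1)^2$ the *excess* of $\sigma$. Consider the event that every irreducible of level below $j$ has negative excess and that some irreducible of level $j$ has positive excess. For the sign representation, $\|G_\sigma\|^2$ is chi-squared with $d$ degrees of freedom, so its excess is negative with probability tending to $c_0$. By independence and the edge theorem, the probability of the event converges to the displayed value.

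We discard a part of this event of vanishing probability. On the rest, the largest excess at level $j$ is at least $\sqrt d\,n^{-2j/3}/\log n$. So is its gap to every other eigenvalue at that level, because the limit laws are independent and continuous, and $\chi_1>\chi_2$.

Levels $j+1,\ldots,2j+2$ have excess at most $\sqrt d\,n^{-2(j+1)/3}\log n$. For all higher levels, the tail bound with $u=n$ gives excess $O(\sqrt d\,n^{-j-1/2})$. Both are negligible against the leader's excess, so a large fixed $b$ works. □

For the rest of the argument, fix an initialization that satisfies (I1)–(I3) and has a leader $\sigma_*$. Everything in C.3 and C.4 is deterministic. Put
$$q_0=6n^b\mu,\qquad\nu=dn^{2b}q_0,\qquad\delta=N^{-1/10}.$$
Both $q_0$ and $\nu$ are $\tilde O(1/N)$.

### C.3 The race

**Lemma 6.** *There is a time $t_1$ at which:*

- *the top eigenvalue of $P_{\sigma_*}$ equals $n\nu$, and every other eigenvalue of every $P_\sigma$ is at most $q_0$;*
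- *$M_\sigma=\gamma P_\sigma+\tilde O(N^{-2})$ for all $\sigma$, and $I-V=O(\nu)$;*
- *the top eigenvector of $P_{\sigma_*}$ is within $\tilde O(\delta)$ of that of $\bar P_{\sigma_*}$, up to an orthogonal map of $\mathbb R^d$.*

*Proof.* Let $t_1$ be the first time at which $\max_\sigma\|P_\sigma\|=n\nu$, capped at $N^{1.1}$. We work on $[0,t_1]$, where every $P_\sigma$ is $\tilde O(1/N)$. Put $t_0=dn^2$.

1. **The transitions follow the embedding.** While $\Lambda\succeq I/(8d)$, equation (7) gives
$$\|M_\sigma\|=\tilde O\big(N^{-1/2}e^{-t/(8d)}+N^{-1}\big).$$
By (8), the initial bound $V\succeq I/(4d)$ then persists, and so does the bound on $\Lambda$. Equation (8) also gives $I-V=\tilde O(e^{-t/(8d)}+N^{-1})$.

   For $t\ge t_0$, both $M_\sigma$ and $\Lambda-I$ are therefore $\tilde O(1/N)$. Hence $\dot P_\sigma=\tilde O(N^{-2})$, and
$$\tfrac{d}{dt}(M_\sigma-\gamma P_\sigma)=-(M_\sigma-\gamma P_\sigma)+\tilde O(N^{-2}).$$
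It follows that $M_\sigma=\gamma P_\sigma+\tilde O(N^{-2})$ for $t\ge2t_0$. The error $E_\sigma=R_\sigma^*R_\sigma-I-2\gamma P_\sigma$ thus satisfies
$$\int_0^{t_1}\|E_\sigma\|\,dt=\tilde O(N^{-1/2}).$$

2. **A Riccati equation.** Define $g$ and $g_\sigma$ by
$$\dot g=(I-\Lambda)g,\qquad\dot g_\sigma=(I-\Lambda+E_\sigma)g_\sigma,\qquad g(0)=g_\sigma(0)=g_0 .$$
Write $P_\sigma=g_\sigma\tilde P_\sigma g_\sigma^*$. By (7),
$$\dot{\tilde P}_\sigma=4\gamma\,\tilde P_\sigma\,g_\sigma^*g_\sigma\,\tilde P_\sigma,\qquad\tilde P_\sigma(0)=\bar P_\sigma .$$
So $\tilde P_\sigma$ increases and its range is constant. Compressed to that range,
$$\tilde P_\sigma^{-1}=\bar P_\sigma^{-1}-4\gamma\int_0^tg_\sigma^*g_\sigma .$$

   Let $c$ and $c(1+\eta)$ be the least and greatest eigenvalues of $g^\top g$. Define a clock and an accumulated error by
$$\psi=4\gamma\mu\int_0^tc,\qquad\zeta=4\gamma\mu\int_0^tc\,(\eta+\delta).$$
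Assume for now that $\eta\le10d$ and $\zeta\le\sqrt\delta$. Both bounds hold initially, and Step 4 improves them strictly.

   By Step 1, $g_\sigma=\big(I+\tilde O(N^{-1/2})\big)g$. Writing $\tilde V=\sum_\sigma m_\sigma\operatorname{tr}_2\tilde P_\sigma$, we obtain
$$\big\|\mu\tilde P_\sigma^{-1}-(\mu\bar P_\sigma^{-1}-\psi I)\big\|\le\zeta,\qquad V=g\tilde Vg^\top+\tilde O(N^{-1/2}).\tag{9}$$

3. **The clock stays polynomially far from one.** We have $\tilde V\succeq\tilde V(0)=I+o(1)$ and $V\preceq I$, so $\|g\|^2\le2$. Positivity of $\tilde P_{\sigma_*}^{-1}$ gives $\psi<1+\zeta$. By (9) and the lead, $\tilde P_\sigma\preceq2n^b\bar P_\sigma$ for every $\sigma\ne\sigma_*$.

   These blocks carry all but $\tilde O(1/N)$ of $\operatorname{tr}V\ge1/4$. Hence $c\ge n^{-O(1)}$. Next,
$$n\nu\ \ge\ \|P_{\sigma_*}\|\ \ge\ \frac{c\mu}{2(1-\psi+\zeta)},$$
so $1-\psi\ge n^{-O(1)}$, which is much larger than $\zeta$.

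4. **The common factor stays isotropic.** In the order on positive semidefinite matrices, (9) places $\tilde P_\sigma$ within a factor $1+O(\zeta/(1-\psi))$ of $\bar P_\sigma(I-\psi\bar P_\sigma/\mu)^{-1}$. The latter matrix has the same eigenvectors as $\bar P_\sigma$. By (I2), its partial trace is scalar up to a factor $1+O(\delta)$ when $m_\sigma\ge N^{1/4}$.

   The remaining blocks contribute at most $e^{O(\sqrt n)}N^{1/2}\,\tilde O(1/N)\le\delta$ to $\tilde V$. So $\tilde V$ is scalar up to a factor $1+O\big(\zeta/(1-\psi)+\delta\big)$.

   Since $I/(4d)\preceq V\preceq I$, equation (9) now gives $\eta\le5d$. For $t\le t_0$ we have $\zeta=\tilde O(1/N)$. For $t\ge t_0$ we have $V=I+\tilde O(1/N)$, and therefore
$$\frac{d\zeta}{d\psi}=\eta+\delta=O\Big(\frac{\zeta}{1-\psi}+\delta\Big).$$
Integration gives $\zeta\le O(\delta)(1-\psi)^{-O(1)}=\tilde O(\delta)$. This closes both assumptions of Step 2. It also shows that $\eta=\tilde O(\delta)$ for $t\ge t_0$.

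5. **Conclusion.** Since $c\ge n^{-O(1)}$ and $\psi<1$, we have $t_1=\tilde O(N)$, so the cap is not reached. Also $t_1>3t_0$, because $\psi=\tilde O(1/N)$ up to that time.

   By (9), every eigenvalue except the leading one stays below $3\cdot2n^b\mu=q_0$. The leading eigenvalue is therefore the one that reaches $n\nu$. On $[2t_0,t_1]$ we have $\varepsilon=O(dq_0)$, so (8) gives $I-V(t_1)=O(\nu)$.

   Finally, (9) perturbs a matrix whose least eigenvalue is separated from the others by at least $n^{-b}$, and the perturbation is $\tilde O(\delta)$. The matrix $g_{\sigma_*}/\sqrt c$ is within $\tilde O(\delta)$ of an orthogonal map of $\mathbb R^d$. This proves the eigenvector claim. □

### C.4 The takeover

Drop the subscript $\sigma_*$ from $m,M,R,P$. Let $v(t)$ be the top right singular vector of $A_{\sigma_*}$, and put
$$w=A_{\sigma_*}v,\qquad p=\|P\|=\|w\|^2/m,\qquad k=\min(d,m).$$
Here $\|w\|$ is the Euclidean norm. We also view $w$ as a $d\times m$ matrix. Its operator norm is written $|w|$ and is at most one, and $ww^\top$ denotes a $d\times d$ matrix. Let $q$ be the largest eigenvalue among all the $P_\sigma$ other than $p$ itself.

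The estimates must now be free of dimensional factors. For an operator $Y$ on $\mathbb R^{d\times m}$, let $[Y]$ be the larger of the norms of $Y$ and $Y^\top$ induced by $|\cdot|$. This norm is submultiplicative and satisfies $\|Y\|\le[Y]\le\sqrt d\,\|Y\|$. For left multiplication by a $d\times d$ matrix it equals the usual norm. For the rank-one operator $w\otimes w$ we have $[w\otimes w]\le k|w|^2$.

**Lemma 7.**

*(a) If $m\le d$, and $\omega\to0$ with $\omega\ge1/n$, then the trajectory reaches $\Phi\ge\beta d+\beta\gamma m\omega^2/5$.*

*(b) If $m/d\to\infty$, then $A_\sigma(t)\to0$ as $t\to\infty$ for every $\sigma\ne\sigma_*$.*

*Proof.* In case (b), put $\omega=2d/m$, so that $p<\omega$ at all times. Start at $t_1$ and continue while
$$q\le2q_0,\quad n\nu/2\le p\le\omega,\quad k|w|^2\le20\|w\|^2,\quad[M]\le30p,\quad\|I-V\|\le2p.\tag{10}$$
By Lemma 6 and (I3), these inequalities are strict at $t_1$. Put $e=p^2+\nu$, and note that $e=o(p)$ under (10).

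1. **The fast variables.** By (8) and (10), $\Lambda$ would be controlled only up to a factor depending on $d$, so we estimate its blocks separately. While $\Lambda\succeq I/2$, equation (7) gives $\|M_\sigma\|=O(q_0)$ for $\sigma\ne\sigma_*$. Those blocks, together with the lower eigenvalues of $P$, contribute $O(dq_0+m^2q_0)=O(\nu)$ to $\Lambda-V$. Hence
$$\Lambda-V=\operatorname{sym}\big((R^\top Rw)(Rw)^\top\big)-ww^\top+O(\nu)=O(p).$$
In particular, $\Lambda\succeq I/2$ persists.

   We have $[P]\le21p$ and $[R^\top R-\Lambda]=O(p)$. Thus $[\dot P]=O(p^2)$ and $|\dot e|\le e/2$. In the norm $[\cdot]$,
$$\tfrac d{dt}(M-\gamma P)=-(M-\gamma P)+O(p^2).$$
Variation of constants gives $[M-\gamma P]=O(e)$. Since $Pw=pw$, both $Mw$ and $M^\top w$ equal $\gamma pw+O(e|w|)$ in the norm $|\cdot|$. Substituting into (7),
$$\Lambda=V+3\gamma p\,ww^\top+O(e),\qquad\dot V=2(I-V)-2\gamma p\,ww^\top+O(e).\tag{11}$$

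2. **The equation for the leader.** We have $\dot w=(R^\top R-\Lambda)w+A_{\sigma_*}\dot v$. First-order perturbation of the simple top eigenvalue of $A_{\sigma_*}^\top A_{\sigma_*}$ gives $\dot v\perp v$ and $\|\dot v\|=O(\sqrt{pq})$. Hence $|A_{\sigma_*}\dot v|=O(q\|w\|)=O(\nu|w|)$.

   It follows that $p\,ww^\top$ has derivative $O(p^2)$. Variation of constants in (11) gives $I-V=\gamma p\,ww^\top+O(e)$, and so $\Lambda=I+2\gamma p\,ww^\top+O(e)$. The last two bounds in (10) are now strictly improved. Moreover,
$$\dot w=2\gamma p\,(I-ww^\top)w+O(e|w|),\qquad\dot q\le q\,\big(O(e)-4\gamma p\,\lambda_{\min}(ww^\top)\big).\tag{12}$$
For the second relation, an eigenvalue of $P_\sigma$ with unit eigenvector $\xi$ has logarithmic derivative $2\langle\xi,(R_\sigma^*R_\sigma-\Lambda)\xi\rangle$.

3. **Growth.** While $|w|^2\le1/2$, equation (12) gives $\dot p\ge\gamma p^2$. Over this period,
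$$\int e\,dt\ \le\ \gamma^{-1}\big(\omega+\nu/p(t_1)\big)=o(1).$$
So $q\le(1+o(1))q_0$. Equation (12) also gives
$$\tfrac d{dt}\log|w|\le2\gamma p(1-|w|^2)+O(e),\qquad\tfrac d{dt}\log\|w\|\ge2\gamma p(1-|w|^2)-O(e).$$
The ratio $|w|/\|w\|$ therefore grows by at most a factor $1+o(1)$. In case (b), the same comparison for the least singular value keeps the condition number of $w$ at $1+o(1)$. Hence (10) persists until $p=\omega$ or $|w|^2=1/2$, and one of these occurs in finite time.

4. **Case (a).** Here $k=m$, so $|w|^2\le20p=o(1)$, and $p$ reaches $\omega$. During the growth period,
$$\|\dot\theta\|_F\ \ge\ \tfrac d{dt}\|w\|\ \ge\ \tfrac\gamma2\,p\,\|w\|.$$
Thus $\dot\Phi=2\beta\|\dot\theta\|_F^2\ge\tfrac12\beta\gamma\,m\,p\,\dot p$. At the start,
$$\Phi(t_1)=\beta\sum_\sigma\|R_\sigma A_\sigma\|_F^2=\beta d+\tilde O(1/N).$$
Integration proves (a).

5. **Case (b).** The growth period ends with $|w|^2=1/2$ and $\lambda_{\min}(ww^\top)>2/5$. By (12), this least eigenvalue increases whenever it equals $1/3$, so it never falls below $1/3$. Then $k|w|^2\le3\|w\|^2$ and $p\ge d/(3m)$, and (12) gives $\dot q\le-\gamma pq$. So (10) holds for all later times, and $q\to0$. □

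### C.5 Proof of Theorem 3

By Theorem 2, we may assume that the limit is a local maximum of $\Phi$.

1. **A large leader causes failure.** Suppose that $d=o(n^{j+1})$ and that an irreducible of some fixed level above $j$ leads. Then $m/d\to\infty$. By Lemma 7(b), the limiting embedding is supported on the isotypic component of $\sigma_*$, and hence so is $Z$. That component has no nonzero invariant subspace of dimension at most $d$. Thus $\mathcal E=0$ and $J=H$.

   Leads at different levels are disjoint events. Sum the bounds of Lemma 5 over the levels $j+1,\ldots,j'$ and let $j'\to\infty$. This proves (b) and the second assertion of (c).

2. **A leader of level one causes success.** Suppose that $d=o(n^{3/2})$ and that a representation of degree $n-1$ leads. Apply Lemma 7(a) with $\omega^2=d/n^{3/2}$. Since $\Phi$ increases along the flow, its limit is at least $\beta d+\Omega(d/\sqrt n)$.

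   Now consider a local maximum with $J\ne1$. Its exact part is zero or, for $S_n$, the sign representation. Under the stated lower bounds on $d$, its fragment has dimension at least $n-1$. The fragment therefore lies in an irreducible of degree $\Omega(n^2)$. By Theorem 1, the value of this maximum is at most
$$\beta d+1+O(d^2/n^2)=\beta d+o(d/\sqrt n).$$
The limit cannot be such a point, so $J=1$.

3. **The limit law.** Lemma 5 with $j=1$ now gives the first assertion of (c). For $A_n$ it gives $\liminf\Pr(J=1)\ge1-F_1(0)$. Part (b) with $j=1$ gives the matching upper bound, which proves (a). □
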